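# Parameter estimation of mixed fractional Brownian motion averaged with an unknown kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a linear combination of $m$ independent fractional Brownian motions with Hurst indices $1>H_1>\dots>H_m>0$, recorded at $N$ equidistant times after local averaging. For uniform averaging and $m\le2$, Mastrogiovanni, Mishura, Ottaviano, Ralchenko and Vargiolu obtained strongly consistent estimators, which are asymptotically normal when the indices are below $3/4$. We treat every $m$ and all indices, allow an unknown trend, and do not assume that the averaging kernel is known.

For an arbitrary compactly supported kernel, we construct strongly consistent and jointly asymptotically normal estimators of all indices and coefficients. The index $H_i$ is estimated at the rate
$$N^{-1/2}\,(\log N/\log\log N)^{1+4(H_1-H_i)}.$$
Unless the signal is a single Wiener process, these rates are locally minimax, even among kernels within $N^{-1/2+\gamma}$ of the uniform one. For a known kernel, such as the uniform one, we obtain the rate $N^{-1/2}$ with the inverse Whittle information as asymptotic covariance.

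**2020 Mathematics Subject Classification.** Primary 60G22; secondary 62F12, 62G20, 62M15.

**Key words and phrases.** Fractional Brownian motion, local averages, mixed fractional models, strong consistency, asymptotic normality, minimax rates.

## 1 Introduction

Sums of independent fractional Brownian motions (fBms) describe signals that are rough over short periods and persistent over long ones. Such signals are seldom recorded instantaneously: a price is reported as a daily mean, and a sensor integrates its input over an exposure time. Estimators of the Hurst indices have to take this averaging into account.

Mastrogiovanni, Mishura, Ottaviano, Ralchenko and Vargiolu [11] did so for the normalized integrated fBm $h^{-1}\int_t^{t+h}W^H_u\,du$. For a combination of two such processes, they constructed strongly consistent estimators of both indices and both squared coefficients [11, Theorem 5.3]. They obtained asymptotic normality for indices below $3/4$ in the absence of drift [11, Theorems 6.3 and 6.4]. Their construction needs the average to be uniform over exactly one sampling interval. For example, if point values of a Wiener process are mistaken for averages, their one-component estimator converges to $\frac12\log_2\frac32\approx0.29$ instead of $1/2$.

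Our aim is to estimate the parameters without knowing how the data were averaged, and to determine the cost. Put
$$p=\Big\lceil\frac{\log N}{\log\log N}\Big\rceil,\qquad s_{N,i}=N^{-1/2}\,p^{\,1+4(H_1-H_i)}. \tag{1.1}$$
We construct an estimator that uses neither the kernel nor the length of its support. It is strongly consistent and asymptotically normal for any number of components and all indices in $(0,1)$ (Theorems 3.3 and 4.1). The errors in $H_i$ and in the squared coefficient $a_i^2$ have orders $s_{N,i}$ and $s_{N,i}\log\log N$. Theorem 5.1 shows that no estimator has a better rate. For a known kernel, and in particular in the model of [11], Theorem 4.2 gives the parametric rate on the whole parameter space.

Earlier work on sums of fBms concerns a known observation scheme. Point observations of two components with indices below $3/4$ are treated in [12]. For several components with a common scale and indices above $1/2$, Al-Harby and Mliki [1] prove efficiency of maximum likelihood, using the theory of [5, 10]. Theorem 4.2 is of this classical type. The main new results are Theorems 4.1 and 5.1.

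The closest work on unknown short-range structure concerns a single memory parameter. Iouditsky, Moulines and Soulier [7] obtained the minimax rate $(\log N/N)^{1/2}$ when the short-memory factor of the spectral density is analytic. That assumption fails here because of aliasing, and our rate is slower even for $m=1$. Local polynomial Whittle estimators [2, 6] allow more general nuisance terms and have rates $N^{-1/2+\epsilon}$ under sufficient smoothness. From these papers we take the idea of regressing out a polynomial expansion of the nuisance. We also use second differences to pass the threshold $3/4$, as in [8], and start from a moment estimator of Prony type, as in [11, 12]; see [4] for the identification of $m$ components.

The form of (1.1) has an informal explanation. At lags $k\ge p$, only about $2p$ moments of the kernel affect the variogram, and they enter through polynomials in $1/k$. A polynomial of degree $2p$ that is bounded on $[-1/p,1/p]$ can vary on the scale $p^{-2}$ near zero. The kernel can therefore imitate a change of parameter up to lags of order $p^2$, and no further.

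Throughout, $m$ is known. Our results are asymptotic, and we determine the optimal rates but not the optimal constants.

Section 2 describes the model and its sample autocovariances. Section 3 constructs the estimator and proves strong consistency, Section 4 treats asymptotic normality, and Section 5 gives the lower bound. Two approximation results are proved in Appendix A.

## 2 Averaged mixed fractional Brownian motion

### 2.1 Model description

Fix $m\ge1$ and $h>0$. Let $\Theta$ be the set of vectors $\theta=(H_1,a_1^2,\dots,H_m,a_m^2)$ with $1>H_1>\dots>H_m>0$ and $a_i^2>0$, and write $\alpha_i=2H_i$. We observe
$$Y_k=G_k+X_k,\qquad X_k=\sum_{i=1}^m a_i\int W^{H_i}_{(k+u)h}\,\rho(du),\qquad k=0,\dots,N.$$
The $W^{H_i}$ are independent fBms, and the *kernel* $\rho$ is a probability measure on some interval $[0,L]$. The noise of [11] corresponds to $m\le2$ and the uniform law on $[0,1]$. The trend $G$ is deterministic and unknown, with
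$$\sum_{k<N}(G_{k+2}-2G_{k+1}+G_k)^2=O(N^{\varkappa})\quad\text{for some }\varkappa\in[0,1/2).$$
This covers linear trends and powers of $k$ with exponent below $7/4$.

To obtain locally uniform results, we fix $\theta\in\Theta$ and let the true parameter and kernel depend on $N$. A sequence $(\theta_N,\rho_N)$ is *admissible* if $|\theta_N-\theta|\le N^{-1/4}$ and all $\rho_N$ are supported in one interval $[0,L]$. Constants may depend on $\theta$, $h$, $L$ and the bound on the trend, and all inequalities are meant for large $N$. We put $\tau=p^2$ and note that $C^p=N^{o(1)}$ for every fixed $C$.

### 2.2 Variogram and spectral density

With $c_H=\Gamma(2H+1)\sin(\pi H)/(2\pi)$, define
$$V_\theta(x)=\sum_i a_i^2|hx|^{\alpha_i},\qquad S_\theta(\lambda)=\sum_i a_i^2h^{\alpha_i}c_{H_i}|\lambda|^{-1-\alpha_i},$$
$$g_{\theta,\rho}(\lambda)=\sum_{j\in\mathbb Z}S_\theta(\lambda+2\pi j)\,|\widehat\rho(\lambda+2\pi j)|^2 .$$
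Let $\nu$ be the law of the difference of two independent variables with law $\rho$, so that $\widehat\nu=|\widehat\rho|^2$. The spectral representation of fBm gives $V_\theta(x)=\int_{\mathbb R}4\sin^2(x\lambda/2)S_\theta(\lambda)\,d\lambda$. Hence the variogram of $X$ is
$$v(k):=\mathbb E(X_{j+k}-X_j)^2=V_\theta*\nu(k)-V_\theta*\nu(0)=\int_{-\pi}^{\pi}4\sin^2\frac{k\lambda}{2}\;g_{\theta,\rho}(\lambda)\,d\lambda. \tag{2.1}$$
Below, $v$ and $g$ refer to the true parameter and kernel unless an index is shown. Uniformly in the kernel,
$$g_{\theta,\rho}(\lambda)=S_\theta(\lambda)(1+O(\lambda^2))+O(1),\qquad |\lambda|\le\pi. \tag{2.2}$$

Write $\Delta_s^4w(k)=w(k-2s)-4w(k-s)+6w(k)-4w(k+s)+w(k+2s)$. The second differences of $X$ are stationary, with bounded spectral density $f=(2\sin(\lambda/2))^4g$ and autocovariance
$$r(j)=\int_{-\pi}^\pi\cos(j\lambda)f(\lambda)\,d\lambda=-\tfrac12\Delta_1^4v(j)=O\big((1+|j|)^{-2}\big). \tag{2.3}$$

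### 2.3 Sample autocovariances

Put $\xi_s=Y_{s+2}-2Y_{s+1}+Y_s$ and
$$\widehat r(j)=\frac1N\sum_{s=0}^{N-2-j}\xi_s\xi_{s+j},\qquad e_j=\widehat r(j)-r(j).$$

**Lemma 2.1.** *The following hold along every admissible sequence.*

*(i) For each $\epsilon>0$, the event $\mathcal A_N=\{\max_{j\le N/2}|e_j|\le N^{-1/2+\epsilon}\}$ has probability $1-O(N^{-2})$.*

*(ii) Let $B_N(\lambda)=\sum_{j=0}^\tau b_j\cos j\lambda$ satisfy $\sum|b_j|\le N^{o(1)}$ and $\sigma_N^2:=4\pi\int_{-\pi}^\pi B_N^2f^2\ge N^{-o(1)}$. Then $\sqrt N\sigma_N^{-1}\sum_jb_je_j\xrightarrow{d}\mathcal N(0,1)$.*

*Proof.* The trend adds to $\widehat r(j)$ a constant of order $N^{\varkappa-1}$ and, since $f$ is bounded, a centered Gaussian term with variance $O(N^{\varkappa-2})$. Both are negligible in (i) and (ii), so let $G=0$. By (2.3), $\mathbb Ee_j=O(1/N)$.

By Isserlis' formula, $N^2\operatorname{cov}(e_j,e_k)$ is the sum over $d\in\mathbb Z$ of $r(d)r(d+k-j)+r(d+k)r(d-j)$, each term counted $N+O(|d|+1+j+k)$ times. Using (2.3) and Parseval's identity, we get
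$$N\operatorname{cov}(e_j,e_k)=4\pi\int_{-\pi}^\pi\cos j\lambda\,\cos k\lambda\,f^2\,d\lambda+O\Big(\frac{1+j+k}{N}\Big).$$
In the second Wiener chaos, every $L^q$ norm is bounded by a multiple of the $L^2$ norm [9, Theorem 5.10]. Markov's inequality with large $q$ gives (i).

For (ii), diagonalization writes the centered statistic as $\sum\mu_k(\mathcal Z_k^2-1)$ with independent standard normal $\mathcal Z_k$. Here $\max|\mu_k|\le CN^{-1}\sup f\sum|b_j|\le N^{-1+o(1)}$, while the variance is $(1+o(1))\sigma_N^2/N$. Lyapunov's theorem applies. ∎

Define the empirical variogram
$$\widehat v(k)=-\sum_{l=1}^{k-1}(k-l)\sum_{|j|<l}(l-|j|)\,\widehat r(|j|).$$
Apply the identity $(\sum_{i\le k}x_i)^2-k\sum_{i\le k}x_i^2=-\sum_{i<j\le k}(x_i-x_j)^2$ to the increments of $X$. It shows that replacing $\widehat r$ by $r$ in this definition gives $v(k)-k^2v(1)$. Thus
$$\widehat v(k)=v(k)-k^2v(1)+\zeta(k),\qquad |\zeta(k)|\le k^4\max_{j<k}|e_j|. \tag{2.4}$$
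In the same way, $\zeta(k)=\sum_jb_{kj}e_j$, where
$$\Big(2\sin\frac\lambda2\Big)^4\sum_jb_{kj}\cos j\lambda=4\sin^2\frac{k\lambda}2-4k^2\sin^2\frac\lambda2. \tag{2.5}$$

## 3 Construction of strongly consistent estimators

From now on $\epsilon=H_m/24$ in the definition of $\mathcal A_N$. If some step of the construction is undefined or leaves $\Theta$, the estimator is set equal to a fixed point of $\Theta$.

### 3.1 A preliminary estimator

Let $n=\lceil N^{1/10}\rceil$, and consider the system
$$\sum_{i=1}^m\widetilde A_i\widetilde z_i^{\,j}=4\widehat v(2^jn)-\widehat v(2^{j+1}n),\qquad j=0,\dots,2m-1, \tag{3.1}$$
with $4>\widetilde z_1>\dots>\widetilde z_m>1$ and $\widetilde A_i>0$. It has at most one solution, since Vandermonde matrices are invertible. Define $\widetilde\theta_N$ by
$$\widetilde H_i=\log_4\widetilde z_i,\qquad \widetilde a_i^2=\frac{\widetilde A_i}{(4-\widetilde z_i)(hn)^{2\widetilde H_i}}.$$

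**Lemma 3.1.** *On $\mathcal A_N$, system (3.1) has a solution and $|\widetilde\theta_N-\theta_N|\le N^{-4\epsilon}$.*

*Proof.* Since $\nu$ is symmetric and $V_{\theta_N}''$ is bounded at infinity, $v=V_{\theta_N}+O(1)$. By (2.4), the right-hand side of (3.1) equals $\sum_iA_iz_i^j+O(1)$ on $\mathcal A_N$. Here $z_i=4^{H_i}$ and $A_i=(4-z_i)a_i^2(hn)^{2H_i}$ are evaluated at $\theta_N$.

Substituting $\widetilde A_i=A_i+x_i$ and $\widetilde z_i=z_i+y_i/A_i$, with $(x,y)$ in a fixed ball, turns (3.1) into
$$\sum_i(x_iz_i^j+y_i\,jz_i^{j-1})+O(1/\min_iA_i)=O(1).$$
The right-hand side does not depend on $(x,y)$, and the linear part is an invertible confluent Vandermonde matrix. By Brouwer's theorem there is a solution in a sufficiently large fixed ball. Hence $|\widetilde\theta_N-\theta_N|\le Cn^{-2H_m}\log n\le N^{-4\epsilon}$. ∎

### 3.2 Elimination of the kernel

For $x>0$, put $\kappa_\theta(x)=V_\theta''(x)$ if $m\ge2$, and $\kappa_\theta(x)=x^{\alpha_1-2}$ if $m=1$. This function never vanishes identically, and $V_\theta''$ is a multiple of it. Define
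$$\varphi_{-1}(x)=x^2,\qquad\varphi_0(x)=1,\qquad \varphi_l(x)=\frac{p^{2l}}{(2l)!}\kappa_\theta^{(2l-2)}(x),\quad 1\le l\le p.$$
For $k\ge p$, Taylor's formula gives
$$V_\theta*\nu(k)-V_\theta(k)=\sum_{l\ge1}\frac{V_\theta^{(2l)}(k)}{(2l)!}\int u^{2l}\nu(du).$$
Since $|V_\theta^{(2l)}(k)|\le C(2l)!\,k^{2-2l}$, the terms with $l>p$ contribute $O((L/p)^{2p})=N^{-2+o(1)}$. So, locally uniformly in $\theta$, the effect of the kernel lies in the span of the $\varphi_l$ up to $O(1/N)$.

Let $\|u\|_p^2=\tau^{-1}\sum_{k=p}^\tau u(k)^2$, and let $\nabla$ denote the gradient in $\theta$. We write $\Lambda(\theta)u$ for the component $d\in\mathbb R^{2m}$ of the solution of the least squares problem
$$\min_{d,\,c}\Big\|u-d^\top\nabla V_\theta-\sum_{l=-1}^pc_l\varphi_l\Big\|_p .$$
Our estimator is $\widehat\theta_N=\theta^{(J)}$, where $J=\lceil\log N\rceil$ and
$$\theta^{(0)}=\widetilde\theta_N,\qquad \theta^{(j+1)}=\mathcal S(\theta^{(j)}),\qquad \mathcal S(\theta')=\theta'+\Lambda(\theta')(\widehat v-V_{\theta'}).$$

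Let $D_N$ be the block diagonal matrix with blocks
$$\tau^{\alpha_i}\begin{pmatrix}1&0\\2a_i^2\log(h\tau)&1\end{pmatrix},\qquad i=1,\dots,m.$$
Then $d^\top\nabla V_\theta(\tau x)$ is a combination of the functions $x^{\alpha_i}\log x$ and $x^{\alpha_i}$, and its coefficients are fixed nonzero multiples of the entries of $D_Nd$. Also $\|D_N\|\le N^{o(1)}$ and $\|D_N^{-1}\|\to0$.

The next inequality, proved in Appendix A.1, says that the kernel cannot imitate a change of parameter on the lags from $p$ to $p^2$.

**Proposition 3.2.** *For all $d\in\mathbb R^{2m}$ and $c\in\mathbb R^{p+2}$,*
$$|D_Nd|+C^{-p}|c|\le C\Big\|d^\top\nabla V_\theta+\sum_{l=-1}^pc_l\varphi_l\Big\|_p .$$

In particular, the smallest singular value of the design matrix is at least $N^{-o(1)}$. Its entries and their derivatives in $\theta$ are bounded by a fixed power of $p$. Therefore, on the ball $\mathcal B_N=\{\theta':|\theta'-\theta|\le2N^{-3\epsilon}\}$, the design has full rank and
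$$\|\Lambda(\theta')-\Lambda(\theta)\|\le N^{-3\epsilon+o(1)},\qquad |D_N\Lambda(\theta')u|\le C\|u\|_p. \tag{3.2}$$
For $\theta'=\theta$, the second bound is Proposition 3.2 applied to the fitted values. For other $\theta'$ it follows from the first bound.

### 3.3 Strong consistency

**Theorem 3.3.** *For every $\theta\in\Theta$ and every kernel, $\widehat\theta_N\to\theta$ almost surely. Moreover, put $Z_N=D_N\Lambda(\theta)\zeta$. Along every admissible sequence, on $\mathcal A_N$,*
$$|D_N(\widehat\theta_N-\theta_N)-Z_N|\le2\delta_N|Z_N|+3N^{-1/2-\epsilon}, \tag{3.3}$$
*where $\delta_N\to0$ is deterministic.*

*Proof.* Let $\theta'\in\mathcal B_N$. By (2.1) and (2.4), up to a combination of $\varphi_{-1}$ and $\varphi_0$, the vector $\widehat v-V_{\theta'}-\zeta$ equals
$$(V_{\theta'}*\nu-V_{\theta'})+(V_{\theta_N}-V_{\theta'})+\big[(V_{\theta_N}-V_{\theta'})*\nu-(V_{\theta_N}-V_{\theta'})\big].$$
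Up to $O(1/N)$, the first term is annihilated by $\Lambda(\theta')$. The second is $(\theta_N-\theta')^\top\nabla V_{\theta'}+O(\tau^2|\theta_N-\theta'|^2)$. The third is $O(|\theta_N-\theta'|)$, because $\nu$ is symmetric and $\nabla V''$ is bounded on $[1,\infty)$.

On $\mathcal A_N$ we have $\|\zeta\|_p\le N^{-1/2+\epsilon+o(1)}$. So (3.2) gives $|Z_N|\le N^{-1/2+2\epsilon}$ and
$$|D_N(\mathcal S(\theta')-\theta_N)-Z_N|\le\delta_N|D_N(\theta'-\theta_N)|+N^{-1/2-\epsilon},\qquad\delta_N=C\|D_N^{-1}\|. \tag{3.4}$$

Put $x_j=D_N(\theta^{(j)}-\theta_N)$. Lemma 3.1 gives $|x_0|\le N^{-3\epsilon}$. By (3.4) and induction, $|x_j|\le N^{-3\epsilon}$ and $\theta^{(j)}\in\mathcal B_N$ for all $j$. Moreover,
$$|x_{j+1}-Z_N|\le\delta_N|x_j-Z_N|+\delta_N|Z_N|+N^{-1/2-\epsilon}.$$
Since $\delta_N^J\le1/N$, this proves (3.3). Strong consistency follows from Lemma 2.1(i) and the Borel–Cantelli lemma. ∎

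## 4 Asymptotic normality

### 4.1 Asymptotic normality with an unknown kernel

Let $\Psi_\theta(\lambda)\in\mathbb R^{2m}$ be the image under $\Lambda(\theta)$ of the sequence $k\mapsto4\sin^2(k\lambda/2)$. Define
$$\Sigma_N(\theta)=\frac{4\pi}N\int_{-\pi}^\pi\Psi_\theta(\lambda)\Psi_\theta(\lambda)^\top S_\theta(\lambda)^2\,d\lambda .$$
This matrix does not involve the kernel.

**Theorem 4.1.** *Let $\theta\in\Theta$. Along every admissible sequence,*
$$\Sigma_N(\theta)^{-1/2}(\widehat\theta_N-\theta_N)\xrightarrow{d}\mathcal N(0,\mathrm{Id}),$$
*and the same holds with $\Sigma_N(\widehat\theta_N)$ in place of $\Sigma_N(\theta)$. The diagonal entries of $\Sigma_N(\theta)$ corresponding to $H_i$ and $a_i^2$ have exact orders $s_{N,i}^2$ and $(s_{N,i}\log\log N)^2$, respectively.*

*Proof. Step 1: Linear combinations of $Z_N$.* Let $t_N\in\mathbb R^{2m}$ be any unit vectors, and write $t_N^\top D_N\Lambda(\theta)u=\sum_kw_ku(k)$. By (3.2), $\sum|w_k|\le C$, and by construction $\sum w_kk^2=0$. Hence $\psi_N(\lambda)=\sum_kw_k\,4\sin^2(k\lambda/2)$ satisfies
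$$|\psi_N(y/\tau)|\le C\min(1,y^4).$$
By (2.5), $t_N^\top Z_N=\sum b_je_j$, where $\sum|b_j|\le C\tau^4$ and $f\sum b_j\cos j\lambda=\psi_Ng$.

Every subsequence has a further subsequence along which $\sum w_k\delta_{k/\tau}$ converges weakly to a signed measure $\mu$ on $[0,1]$. Taking $u=(D_N^{-1}t_N)^\top\nabla V_\theta$ gives $\sum w_ku(k)=1$. Here $u(\tau x)$ is a combination of $x^{\alpha_i}\log x$ and $x^{\alpha_i}$ with bounded coefficients. These functions are continuous on $[0,1]$ and vanish at zero, so $\mu$ is not concentrated at zero. Consequently
$$\psi(y):=\lim\psi_N(y/\tau)=\int4\sin^2(xy/2)\,\mu(dx)$$
does not vanish identically.

By (2.2), both $\tau^{-1-\alpha_1}g(y/\tau)$ and $\tau^{-1-\alpha_1}S_\theta(y/\tau)$ converge to the same positive multiple of $|y|^{-1-\alpha_1}$. For $|y|\le\pi\tau$, both are bounded by $C(|y|^{-1}+|y|^{-3})$. By dominated convergence,
$$\tau^{-1-2\alpha_1}\int_{-\pi}^\pi\psi_N^2g^2\qquad\text{and}\qquad\tau^{-1-2\alpha_1}\int_{-\pi}^\pi\psi_N^2S_\theta^2$$
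have the same finite positive limit along the subsequence. Since $t_N$ was arbitrary,
$$C^{-1}\,\mathrm{Id}\le N\tau^{-1-2\alpha_1}D_N\Sigma_N(\theta)D_N^\top\le C\,\mathrm{Id}. \tag{4.1}$$
Lemma 2.1(ii) then yields $t_N^\top Z_N/(t_N^\top D_N\Sigma_N(\theta)D_N^\top t_N)^{1/2}\xrightarrow{d}\mathcal N(0,1)$.

*Step 2: The limit law and the rates.* By the Cramér–Wold device, $\Sigma_N(\theta)^{-1/2}D_N^{-1}Z_N\xrightarrow{d}\mathcal N(0,\mathrm{Id})$. By (4.1), the error in (3.3) is negligible on this scale, which proves the first claim. The orders of the diagonal entries follow from (4.1) by inverting the blocks of $D_N$.

*Step 3: The estimated covariance.* As $\Lambda(\theta')$ annihilates $k^2$, the vector $\Psi_{\theta'}(\lambda)$ is also the image of $4\sin^2(k\lambda/2)-k^2\lambda^2=O(\tau^4\lambda^4)$. The function $\lambda^4S_{\theta'}(\lambda)$ is locally Lipschitz in $\theta'$, uniformly in $|\lambda|\le\pi$. So (3.2) gives
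$$\|\Sigma_N(\theta')-\Sigma_N(\theta)\|\le N^{-1-3\epsilon+o(1)},\qquad\theta'\in\mathcal B_N.$$
By (4.1), all eigenvalues of $\Sigma_N(\theta)$ are at least $N^{-1-o(1)}$. Therefore $\Sigma_N(\widehat\theta_N)^{-1/2}\Sigma_N(\theta)^{1/2}\to\mathrm{Id}$ in probability. ∎

### 4.2 Asymptotic normality with a known kernel

Suppose that $\rho$ is known and $\widehat\rho$ has no zeros on $[-\pi,\pi]$. The uniform kernel of [11] has this property. Let $\mathbf r_\theta=(r_\theta(j))_{j=0}^p$, with Jacobian matrix $J_\theta$, and put
$$K_\theta=\Big(4\pi\int_{-\pi}^\pi\cos j\lambda\,\cos k\lambda\,f_\theta^2\,d\lambda\Big)_{j,k=0}^p,\qquad \mathbf I_p(\theta)=J_\theta^\top K_\theta^{-1}J_\theta,$$
$$\Lambda^*(\theta)=\mathbf I_p(\theta)^{-1}J_\theta^\top K_\theta^{-1}.$$
Define $\theta_N^*$ by $\lceil\log N\rceil$ iterations of $\mathcal S^*(\theta')=\theta'+\Lambda^*(\theta')(\widehat{\mathbf r}-\mathbf r_{\theta'})$, starting from $\widetilde\theta_N$.

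**Theorem 4.2.** *For every $\theta\in\Theta$, the estimator $\theta_N^*$ is strongly consistent and*
$$\sqrt N(\theta_N^*-\theta)\xrightarrow{d}\mathcal N(0,\mathbf I(\theta)^{-1}),\qquad \mathbf I(\theta)=\frac1{4\pi}\int_{-\pi}^\pi\nabla\log f_\theta\,(\nabla\log f_\theta)^\top d\lambda.$$

*Proof.* Here $g\asymp|\lambda|^{-1-\alpha_1}$ and $|\nabla\log f|\le C(1+|\log|\lambda||)$, so $\mathbf I(\theta)$ is finite. If $d^\top\mathbf I(\theta)d=0$, then $d^\top\nabla v(k)=0$ for all $k$. Since $\nabla v=\nabla V_\theta+O(1)$, this forces $d=0$.

Next,
$$d^\top\mathbf I_p(\theta)d=\sup_B\frac{(\int B\,d^\top\nabla f)^2}{4\pi\int B^2f^2},$$
where $B$ ranges over the nonzero cosine polynomials of degree at most $p$. The products $Bf$ are dense among the even functions in $L^2[-\pi,\pi]$, because $f$ is bounded and almost everywhere positive. Thus $\mathbf I_p(\theta)\to\mathbf I(\theta)$.

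For such $B$ we have $\sup B^2\le Cp\int B^2$, so at least half of $\int B^2$ comes from $|\lambda|\ge c/p$. As $f\ge c\lambda^4$, it follows that $\|K_\theta^{-1}\|\le Cp^8$. The first two derivatives of $f_\theta$ in $\theta$ are bounded. Hence, with $\mathbf e=(e_j)_{j=0}^p$,
$$|\mathcal S^*(\theta')-\theta-\Lambda^*(\theta)\mathbf e|\le N^{o(1)}|\theta'-\theta|\,(|\theta'-\theta|+|\mathbf e|),\qquad\theta'\in\mathcal B_N.$$
On $\mathcal A_N$ this gives (3.4), with $D_N=\mathrm{Id}$, $Z_N=\Lambda^*(\theta)\mathbf e$ and some $\delta_N\to0$. The iteration argument of Theorem 3.3 applies. Finally, $\Lambda^*K_\theta\Lambda^{*\top}=\mathbf I_p^{-1}$, and Lemma 2.1(ii) completes the proof. ∎

## 5 Optimality of the rates

Fix $\gamma\in(0,1/4)$. Let $\mathcal U_N$ consist of the triples $(\theta',\rho,G)$ such that $|\theta'-\theta|\le N^{-1/4}$, the trend $G$ is constant, and $\rho$ has a density on $[0,1]$ that differs from $1$ by at most $N^{-1/2+\gamma}$. By Theorem 4.1, $\widehat\theta_N$ attains the rates $s_{N,i}$ and $s_{N,i}\log\log N$ uniformly on $\mathcal U_N$.

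**Theorem 5.1.** *Let $\theta\in\Theta$ have at least one index different from $1/2$. There is $c>0$ such that, for all large $N$, every $i$, and all estimators $\check H$ and $\check a^2$,*
$$\sup_{\mathcal U_N}\mathbb P\big(|\check H-H_i'|\ge c\,s_{N,i}\big)\ge\frac14,\qquad \sup_{\mathcal U_N}\mathbb P\big(|\check a^2-a_i'^2|\ge c\,s_{N,i}\log\log N\big)\ge\frac14.$$

The only excluded case is $m=1$ with $H_1=1/2$.

Translating a kernel does not change the law of the increments, so we work around the uniform density $\rho_0$ on $[-1/2,1/2]$. Fix $i$, and put
$$\alpha=\alpha_i,\qquad\iota=(2-\alpha_1)/8,\qquad\mathcal L(x)=|x|^\alpha\log|x|.$$
The following counterpart of Proposition 3.2 is proved in Appendix A.2.

**Proposition 5.2.** *There is $\delta\in(0,1)$ with the following property. For every large integer $n$, with $T=\delta n^2/6$, there is an even function $\eta$ supported in $[-1/4,1/4]$ such that $\int\eta=0$, $\|\eta\|_\infty\le n^{Cn}$, and the sequence*
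$$w(k)=\mathcal L(\cdot/T)*\rho_0*\rho_0(k)-T\,V_\theta*\rho_0*\eta(k)$$
*satisfies*
$$\sum_{k\in\mathbb Z}|\Delta_s^4w(k)|\le CT\min\{(s/T)^4,(s/T)^{1+\alpha+\iota}\},\qquad s=1,2,\dots \tag{5.1}$$

*Proof of Theorem 5.1. Step 1: Two hypotheses.* Take $n=\lfloor c_1p\rfloor$, with $c_1$ so small that $\|\eta\|_\infty\le N^{\gamma/2}$. Then $T\asymp p^2$. Put
$$\varepsilon=c_2N^{-1/2}T^{1/2+\alpha_1-\alpha}\asymp s_{N,i},\qquad b=a_i^2(hT)^\alpha.$$
Obtain $\theta^\varepsilon$ from $\theta$ by replacing $(H_i,a_i^2)$ with $(H_i+\varepsilon/2,\ a_i^2(hT)^{-\varepsilon})$. This multiplies the $i$-th term of $V_\theta(x)$ by $|x/T|^\varepsilon$. Let $\rho^\varepsilon=\rho_0+\frac12\varepsilon bT\eta$.

After translation, both $(\theta^\varepsilon,\rho_0)$ and $(\theta,\rho^\varepsilon)$ are allowed in $\mathcal U_N$. Their values of $H_i$ differ by $\varepsilon/2$, and their values of $a_i^2$ differ by an amount of order $\varepsilon\log\log N$.

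*Step 2: Comparison of the spectral densities.* Let $b\dot g$ be the derivative of $g_{\theta^\varepsilon,\rho_0}-g_{\theta,\rho^\varepsilon}$ in $\varepsilon$ at zero. Differentiating (2.1) gives $w(k)-w(0)=\int_{-\pi}^\pi4\sin^2(k\lambda/2)\,\dot g\,d\lambda$. Hence
$$\Delta_s^4w(k)=-2\int_{-\pi}^\pi\cos(k\lambda)\,(2\sin(s\lambda/2))^4\,\dot g(\lambda)\,d\lambda.$$
For $0<\lambda\le\pi$, Fourier inversion and (5.1) with $s=\lceil1/\lambda\rceil$ yield
$$|\dot g(\lambda)|\le CT\min\{(T\lambda)^{-4},(T\lambda)^{-1-\alpha-\iota}\}.$$
The second-order remainder in $\varepsilon$ is at most
$$C\varepsilon^2\big(\lambda^{-1-\alpha-\iota}\log^2T+T^6\|\eta\|_\infty^2\lambda^{-1-\alpha_1}\big).$$
Also $g_{\theta,\rho^\varepsilon}\asymp\lambda^{-1-\alpha_1}$, since $\widehat\rho_0\ge2/\pi$ on $[-\pi,\pi]$. So the relative difference $y=g_{\theta^\varepsilon,\rho_0}/g_{\theta,\rho^\varepsilon}-1$ satisfies
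$$|y(\lambda)|\le C\varepsilon T^{\alpha-\alpha_1}\min\{(T\lambda)^{\alpha_1-3},(T\lambda)^{\alpha_1-\alpha-\iota}\}+N^{-2/3}\lambda^{-\iota}.$$
In particular,
$$N\int_0^\pi y^2\le Cc_2^2+o(1),\qquad |y(\lambda)|\le N^{-1/2+o(1)}\lambda^{-\iota}. \tag{5.2}$$

*Step 3: Comparison of the laws.* Let $\Sigma$ and $\Sigma'$ be the covariance matrices of the $N$ increments under $(\theta,\rho^\varepsilon)$ and $(\theta^\varepsilon,\rho_0)$. The first has spectral density $f_1\asymp|\lambda|^{1-\alpha_1}$. Let $P_0,\dots,P_{N-1}$ be the orthonormal polynomials in $e^{\mathrm i\lambda}$ for the weight $f_1$. The matrix $\Xi=\Sigma^{-1/2}(\Sigma'-\Sigma)\Sigma^{-1/2}$ has the same eigenvalues as $(\int yP_j\overline{P_k}f_1)_{j,k}$. By Bessel's inequality,
$$\operatorname{tr}\Xi^2\le\int_{-\pi}^\pi y^2\sum_j|P_j|^2f_1\,d\lambda .$$
The sum $\sum_j|P_j(\lambda)|^2$ is the maximum of $|P(\lambda)|^2$ over polynomials of degree less than $N$ with $\int|P|^2f_1=1$. Writing $P$ as its convolution with the Dirichlet kernel and applying the Cauchy–Schwarz inequality, we obtain
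$$\sum_j|P_j(\lambda)|^2\le C\int_{-\pi}^\pi\frac{N^2}{1+N^2t^2}\,\frac{dt}{f_1(\lambda-t)}\le CN\big(|\lambda|+N^{-1}\big)^{\alpha_1-1}.$$
The last bound uses $|\alpha_1-1|<1$. Splitting the integral at $1/N$ and using (5.2), we find
$$\operatorname{tr}\Xi^2\le Cc_2^2+o(1)+N^{o(1)}\int_0^{1/N}\lambda^{-2\iota}\max\{1,(N\lambda)^{1-\alpha_1}\}\,d\lambda=Cc_2^2+o(1).$$
Choose $c_2$ so that $\operatorname{tr}\Xi^2\le1/4$. The Kullback–Leibler divergence $\frac12(\operatorname{tr}\Xi-\log\det(\mathrm{Id}+\Xi))$ is then at most $1/8$. By Pinsker's inequality, the two laws of the increments are at total variation distance at most $1/4$.

It remains to include $Y_0$. Under both hypotheses, give the constant $G$ a centered normal prior. As its variance tends to infinity, with $N$ fixed, the distance between the conditional laws of $Y_0$ given the increments tends to zero. For a large enough variance, the two laws of $(Y_0,\dots,Y_N)$ are thus at distance at most $1/2$. Every test between them has an error probability of at least $1/4$. Le Cam's two-point argument [14, Chapter 2] and the separations in Step 1 give both inequalities. ∎

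## Appendix A. Proofs of auxiliary results

For a sequence $c=(c_l)$ and $x>0$, write
$$E_\beta[c](x)=\sum_lc_l\,\Gamma(2l-\beta)\,x^{\beta-2l}.$$
For $0<\gamma<2$ we use the Marchaud derivative and the Weyl integral (see [13]):
$$\mathcal D^\gamma u(x)=k_\gamma\int_0^\infty\frac{u(x)-2u(x+s)+u(x+2s)}{s^{1+\gamma}}\,ds,\qquad \mathcal I^\gamma u(x)=\frac1{\Gamma(\gamma)}\int_0^\infty s^{\gamma-1}u(x+s)\,ds.$$
The constant $k_\gamma$ is chosen so that $\mathcal D^\gamma e^{-x}=e^{-x}$. These operators multiply $e^{-tx}$ by $t^\gamma$ and $t^{-\gamma}$. Since $\Gamma(s)x^{-s}=\int_0^\infty e^{-tx}t^{s-1}dt$, it follows that
$$\mathcal D^\gamma E_\beta[c]=E_{\beta-\gamma}[c],\qquad\mathcal I^\gamma E_\beta[c]=E_{\beta+\gamma}[c], \tag{A.1}$$
whenever all the Gamma functions involved have positive arguments.

### A.1 Proof of Proposition 3.2

Put $F=\sum_{l=1}^pc_l\varphi_l$. Let $\beta$ be the largest $\alpha_i$ for which $x^{\alpha_i-2}$ occurs in $\kappa_\theta$ with a nonzero coefficient. By (A.1),
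$$F=E+\sum_jd_j\mathcal D^{\gamma_j}E,\qquad E(x)=x^\beta P(1/x),$$
where the $d_j$ and $\gamma_j\in(0,2)$ depend only on $\theta$ and $h$. The polynomial $P$ is even, $P(0)=0$, and its coefficient of degree $2l$ is a fixed nonzero multiple of $c_l\,p^{2l}\,\Gamma(2l-\beta)/(2l)!$.

*Step 1: A Bernstein-type inequality.* We compare $E$ with a function that has no zeros in a half-plane, a classical device in polynomial inequalities (see [3]). Let $R=Mp$, where $M\ge8$ is a constant to be chosen, and put
$$\Omega(z)=(1+\mathrm i\tau/z)(1+\mathrm iR/z)^{4p},\qquad\omega(x)=|\Omega(x)|,\qquad[E]=\max_{x>0}\frac{|E(x)|}{\omega(x)}.$$
The weight $\omega$ decreases on $(0,\infty)$. The quotient $E/\Omega$ is analytic in the upper half-plane, tends to zero at $0$ and $\infty$, and has even modulus on the real line. By the maximum principle,
$$|E(\bar z)|=|E(z)|\le[E]\,|\Omega(z)|,\qquad\operatorname{Im}z\ge0. \tag{A.2}$$

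In this half-plane, $|\Omega'/\Omega|\le|z|^{-1}+4pR/(|z|\max(|z|,R))$. Introduce the increasing function
$$\ell(x)=\min\Big\{\frac x2,\ \frac{x\max(x,R)}{pR}\Big\}.$$
Then $|\Omega'/\Omega|\le17/\ell(x)$ on the upper half of the disc $|z-x|\le\ell(x)$. So (A.2) and Cauchy's estimates give
$$|E^{(j)}(x)|\le C_0[E]\,\omega(x)\,\ell(x)^{-j},\qquad j=1,2, \tag{A.3}$$
with an absolute constant $C_0\ge1$. By the monotonicity of $\omega$ and $\ell$, the second difference in $\mathcal D^\gamma E(x)$ is at most $C[E]\,\omega(x)\min(1,s^2/\ell(x)^2)$. Therefore
$$|F(x)-E(x)|\le C[E]\,\omega(x)\sum_j\ell(x)^{-\gamma_j}, \tag{A.4}$$
with $C$ independent of $M$. Since $\ell(x)\ge M/8$ for $x\ge R/8$, we can fix $M$ so that
$$|F(x)-E(x)|\le\tfrac14[E]\,\omega(x)\quad\text{and}\quad\ell(x)\ge2C_0\qquad\text{for }x\ge R/8. \tag{A.5}$$

On $|z|=R$, (A.2) gives $|E(z)|\le(1+\tau/R)16^p[E]$. Apply the maximum principle to the polynomial $z^{2p}P(1/z)$, and use $\omega(x)\ge(\tau/x)(R/x)^{4p}$. For $x\le R$ this yields $|E(x)|/\omega(x)\le2(4x/R)^{2p}[E]$. Hence, if $E\ne0$, the maximum defining $[E]$ is attained at a point $x^*>R/8\ge p$. Cauchy's estimates on the same circle also give
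$$|c_l|\le C^p[E],\qquad1\le l\le p. \tag{A.6}$$

*Step 2: Compactness.* Consider a sequence with $p\to\infty$ and $[E]$ bounded. Write $E(\tau x)=x^\beta\phi_p(1/x)$, where $\phi_p$ is an even polynomial vanishing at zero. By (A.2),
$$|\phi_p(y)|\le[E]\,|y|^\beta(1+|y|)e^{4M|y|},\qquad y\in\mathbb C.$$
By Montel's theorem, a subsequence converges locally uniformly to an even entire function $\phi$ with $\phi(0)=0$. Since $\beta<2$, the function $E_\infty(x)=x^\beta\phi(1/x)$ is real analytic on $(0,\infty)$ and tends to zero at infinity. Moreover, $E(\tau\,\cdot)\to E_\infty$ uniformly on every half-line $[x_0,\infty)$ with $x_0>0$. On such a half-line, $\omega(\tau x)$ is bounded and $\ell(\tau x)\to\infty$. By (A.4), $F(\tau\,\cdot)$ has the same uniform limit.

*Step 3: The bound $[E]\le C\|F\|_p$.* If it fails, there is a sequence with $[E]=1$ and $\|F\|_p\to0$. The limit $E_\infty$ then vanishes on $(0,1)$, hence everywhere. As $|E(x^*)|=\omega(x^*)\ge1$, we eventually have $x^*\le\tau/2$.

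By (A.3) and (A.5), on the interval $[x^*,x^*+\ell(x^*)/(2C_0)]\subset[p,\tau]$,
$$|F|\ge\tfrac14\omega(x^*)\ge\tau/(4x^*).$$
This interval has length at least $1$, so it contains at least $\ell(x^*)/(4C_0)\ge(x^*)^2/(4C_0M\tau)$ integers. Thus $\|F\|_p^2\ge1/(64C_0M)$, a contradiction.

*Step 4: Conclusion.* Write $d^\top\nabla V_\theta+c_{-1}\varphi_{-1}+c_0\varphi_0=Q(\cdot/\tau)$. The function $Q$ lies in the span of $1$, $x^2$, $x^{\alpha_i}$ and $x^{\alpha_i}\log x$. The norm $|Q|$ of its coefficient vector is comparable to $|D_Nd|+\tau^2|c_{-1}|+|c_0|$.

Suppose that $|Q|=1$ and $\|Q(\cdot/\tau)+F\|_p\to0$ along a sequence. Then $\|F\|_p$ is bounded. By Steps 2 and 3, there are limits $Q_\infty\ne0$ and $E_\infty$ with $Q_\infty+E_\infty=0$ on $(0,1)$, and hence on $(0,\infty)$. But no nonzero function in this span tends to zero at infinity.

Therefore $|Q|\le C\|Q(\cdot/\tau)+F\|_p$, and the same bound follows for $\|F\|_p$. Step 3 and (A.6) finish the proof. ∎

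### A.2 Proof of Proposition 5.2

Let $U(x)=\int_0^xV_\theta$ and $\mathbb H=\{1/2,3/2,\dots\}$. For $x>0$ and sequences $c$ supported on $l\ge3$,
$$F[c](x):=\sum_lc_lU^{(2l)}(x)=\sum_jd_jE_{\beta_j}[c](x),\qquad\beta_j=\alpha_j+1\in(1,3).$$
Here $d_j=-a_j^2h^{\alpha_j}\alpha_j(\alpha_j-1)/\Gamma(2-\alpha_j)$. We keep only the indices with $d_j\ne0$; by assumption there is at least one.

Let $\chi$ be the convolution of $4n+2$ identical centered uniform densities, scaled so that its support is $[-n^{-11},n^{-11}]$. Its derivatives of order at most $4n$ are bounded by $n^{Cn}$. If $c$ is supported on $3\le l\le2n$ and $|c_l|\le n^{Cn}$, then
$$\eta=\sum_lc_l\chi^{(2l)} \tag{A.7}$$
has the required symmetry, support, integral and size, and $U*\eta=F[c]*\chi$ on $\mathbb H$.

We first show that the values of $F[c]*\chi$ at the first points of $\mathbb H$ can be prescribed. Let $\beta'$ be the smallest $\beta_j$. Put $R=\delta n$ and, in this subsection,
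$$\omega(x)=x^{\beta'}(R/x)^{2n}(1+R^2/x^2)^n.$$

**Lemma A.1.** *There is $\delta\in(0,1)$ such that the following holds for large $n$. Given real numbers $y(x)$, $x\in\mathbb H\cap(0,R]$, put $m_y=\max_x|y(x)|\,\omega(R)/\omega(x)$. Then there is $c=(c_l)_{n\le l\le2n}$ with $|c_l|\le n^{Cn}m_y$ such that*
$$F[c]*\chi=y\ \text{ on }\mathbb H\cap(0,R],\qquad\sum_{x\in\mathbb H,\ x>R}|F[c]*\chi(x)|\le Cn\,m_y.$$

*Proof.* By rescaling $c$, we may assume that $E_{\beta'}$ has coefficient $1$ in $F$. Put $\vartheta(x)=2\arctan(x/R)$. The points $\pm\vartheta(x)$, $x\in\mathbb H\cap(0,R]$, lie in $[-\pi/2,\pi/2]$ and are $1/R$-separated. The normalized Fejér kernel satisfies
$$\Phi(t)=\Big(\frac{\sin(nt/2)}{n\sin(t/2)}\Big)^2\le\min\Big\{1,\frac{\pi^2}{n^2t^2}\Big\},\qquad|t|\le\pi.$$
For a vector $(z_x)$ with $\max|z_x|\le1$, define the cosine polynomial
$$K(t)=\sum_xz_x\big[\Phi(t-\vartheta(x))+\Phi(t+\vartheta(x))\big].$$
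Then $|K|\le C$ and $|K(\vartheta(x))-z_x|\le C\delta^2$, with absolute constants. Bernstein's inequality gives $|K'|\le Cn$.

Since $\cos\vartheta(x)=(R^2/x^2-1)/(R^2/x^2+1)$, the function $E=\omega\,K(\vartheta)$ equals $E_{\beta'}[c]$ for some $c$ supported on $[n,2n]$. This $c$ is linear in $z$, and $|c_l|\le n^{Cn}$. By (A.1), the other components of $F[c]$ are multiples of $\mathcal I^\gamma E$ with $\gamma=\beta_j-\beta'$. As $\omega(x+s)\le\omega(x)(1+s/x)^{\beta'-2n}$,
$$|\mathcal I^\gamma E(x)|\le C\omega(x)\,x^\gamma\,\frac{\Gamma(2n-\beta'-\gamma)}{\Gamma(2n-\beta')}\le C(x/n)^\gamma\omega(x),$$
where $C$ does not depend on $\delta$.

Over a distance $n^{-11}$ from a point of $\mathbb H$, the weight $\omega$ changes by a factor $1+o(1)$ and $K(\vartheta)$ changes by $o(1)$. Thus the linear map $z\mapsto(F[c]*\chi(x)/\omega(x))_x$ differs from the identity, in the maximum norm, by at most
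$$C\delta^2+C\sum_{\beta_j>\beta'}\delta^{\beta_j-\beta'}+o(1).$$
For small $\delta$ this is at most $1/2$. The interpolation problem then has a solution with $\max|z_x|\le2m_y/\omega(R)$. For $x>R$, the same estimates give $|F[c]*\chi(x)|\le Cm_y(R/x)^{2n-5}$, and summation completes the proof. ∎

Fix this $\delta$, so that $T=Rn/6$. Let $\beta$ be the largest $\beta_j$, and now rescale so that $E_\beta$ has coefficient $1$ in $F$.

*Step 1: Approximation by entire functions.* For $b\ge3$, let $\mathcal C_b$ be the class of smooth functions on $(0,\infty)$ with $|u^{(k)}(x)|\le C_kx^{-b-k}$ for all $k\ge0$ and $x>0$. The defining integral shows that $\mathcal D^\gamma$ maps $\mathcal C_b$ into $\mathcal C_{b+\gamma}$. Call a function *flat* if all its derivatives vanish to infinite order at zero. We claim that each $u\in\mathcal C_b$ has a decomposition
$$u=E+u^\flat,\qquad E(x)=\sum_{l\ge3}\phi_lx^{\beta-2l},\qquad|\phi_l|\le\frac{C\,2^{2l}}{(2l)!}, \tag{A.8}$$
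with $E,u^\flat\in\mathcal C_b$ and $u^\flat$ flat.

To see this, take a smooth even function $\widetilde u$ equal to $|y|^\beta u(1/|y|)$ for $|y|\ge1$. It satisfies $|\widetilde u^{(k)}(y)|\le C_k(1+|y|)^{\beta+b-k}$. Away from the origin, its Fourier transform is therefore smooth and rapidly decreasing together with all its derivatives. Multiplying this transform by a smooth even cutoff, we obtain an even entire function $\phi$ with spectrum in $[-1,1]$ such that $\widetilde u-\phi$ is a Schwartz function.

By adding an even Schwartz function with spectrum in $[-1,1]$, we can also make $\phi$ vanish at zero to order at least $b+\beta>4$. The spectral condition gives $|\phi^{(k)}(0)|\le C2^k$. Then $E(x)=x^\beta\phi(1/x)$ satisfies (A.8).

*Step 2: Accounting for all components.* A *term of order* $\sigma\ge0$ is a function $T^{-\sigma}u(x/T)$, where $u\in\mathcal C_{3+\sigma}$ does not depend on $n$. Such a term is $O(n^6x^{-3-\sigma})$, and its derivative is $O(n^6x^{-4-\sigma})$. Decompose $u$ by (A.8), and put $c_l=T^{2l-\beta-\sigma}\phi_l/\Gamma(2l-\beta)$. Applying (A.1) termwise, with $\gamma_j=\beta-\beta_j$, we get
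$$T^{-\sigma}u(x/T)=F[c](x)+T^{-\sigma}u^\flat(x/T)-\sum_{\gamma_j>0}d_jT^{-\sigma-\gamma_j}(\mathcal D^{\gamma_j}E)(x/T).$$
The last sum consists of terms of orders $\sigma+\gamma_j$. After finitely many repetitions, all remaining terms have order at least $12$.

Let $Q(x)=\int_0^x\mathcal L$. Let $\chi_0$ be a smooth even function with compact support that equals $1$ near zero, and put $u_0=\chi_0Q$, which belongs to $\mathcal C_3$. By Taylor's formula, $u_0(\cdot/T)*\rho_0$ equals on $\mathbb H$ a sum of terms of orders $0,2,\dots,10$, plus $O(n^6x^{-15})$. At $x=1/2$ this holds simply because $u_0$ is bounded. Applying the procedure above to each term gives
$$u_0(\cdot/T)*\rho_0(x)=F[c](x)+q_0(x/T)+O(n^6x^{-15}),\qquad x\in\mathbb H. \tag{A.9}$$
Here $q_0$ is a finite combination, with bounded coefficients, of fixed flat functions from $\mathcal C_3$. The function $F[c]$ is a finite sum of terms of nonnegative order, and
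$$|c_l|\le\frac{C(2T)^{2l}}{(2l)!\,\Gamma(2l-\beta)}.$$
In particular, $|F[c]*\chi-F[c]|\le Cn^{-5}x^{-4}$ on $\mathbb H$.

*Step 3: Truncation and correction.* Let $c'$ be the restriction of $c$ to $l\le2n$. Since $2T=Rn/3$, for $x\ge1/4$ we have
$$|c_lU^{(2l)}(x)|\le Cx^3\Big(\frac R{3x}\Big)^{2l}\frac{l^2n^{2l}}{(2l)!},\qquad\sum_l\frac{l^2n^{2l}}{(2l)!}\le Cn^2e^n.$$
If $x\ge R/3$, the terms with $l>2n$ sum to at most $Cx^3n^2e^n(R/(3x))^{4n}$. If $x<R/3$, the terms with $l\le2n$ obey this bound, and $|F[c](x)|\le Cn^6$. Because $e<(3/2)^4$, both cases give
$$|F[c](x)-F[c'](x)|\le Cx^3(R/(2x))^{4n}.$$
Together with (A.9), this shows that $y=u_0(\cdot/T)*\rho_0-q_0(\cdot/T)-F[c']*\chi$ satisfies
$$|y(x)|\le C\big[x^3(R/(2x))^{4n}+n^6x^{-15}+n^{-5}x^{-4}\big],\qquad x\in\mathbb H.$$
Hence $\sum_{x>R}|y(x)|\le Cn^{-8}$. For $x\le R$,
$$\omega(R)/\omega(x)\le(x/R)^{2n-3}\min\{1,\,2^n(x/R)^{2n}\},$$
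so $m_y\le Cn^{-9}$. Add to $c'$ the coefficients that Lemma A.1 provides for $y$, and define $\eta$ by (A.7) with the resulting sequence. Then
$$\sum_{x\in\mathbb H}\big|u_0(\cdot/T)*\rho_0(x)-q_0(x/T)-U*\eta(x)\big|\le Cn^{-8}\le CT^{-4}. \tag{A.10}$$

*Step 4: Conclusion.* Extend $q_0$ to an odd function, which is smooth because $q_0$ is flat. Put
$$q(t)=q_0(t)+\int(Q-u_0)(t+s/T)\,\rho_0(s)\,ds.$$
Then $|q^{(k)}(t)|\le C(1+|t|)^{\alpha+1+\iota-k}$ for $k\le5$. By (A.10) and oddness, $Q(\cdot/T)*\rho_0-U*\eta$ differs from $q(\cdot/T)$ on $\mathbb Z+\frac12$ by a sequence of $\ell^1$ norm $O(T^{-4})$. Take the difference of the values at $k\pm\frac12$ and multiply by $T$. This gives
$$w=w_1+w_2,\qquad w_1=q'(\cdot/T)*\rho_0,\qquad\sum_k|w_2(k)|\le CT^{-3}.$$
The sequence $w_2$ satisfies (5.1), since $s\ge1$. For $w_1$ we have
$$|w_1(x)|\le C(1+|x|/T)^{\alpha+\iota},\qquad|w_1^{(4)}(x)|\le CT^{-4}(1+|x|/T)^{\alpha+\iota-4}.$$
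If $s\le T$, the second bound gives $\sum_k|\Delta_s^4w_1(k)|\le CT(s/T)^4$. If $s>T$, use the first bound for $|k|\le4s$ and the second for $|k|>4s$; the sum is then at most $Cs(s/T)^{\alpha+\iota}$. This proves (5.1). ∎
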